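\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ES}{ES}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\noindent{\sf #1}\par\nopagebreak\noindent}

\title{A Coupling Proof of the Pro-cyclicality Theorem\\ for Risk and Dispersion Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
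\noindent
Br\"autigam and Kratz measure pro-cyclicality by the limiting correlation between the realized volatility in one window and the log-ratio of the risk estimates in that window and the next. Their limit theorem covers Value-at-Risk, Expected Shortfall and expectiles, any absolute centred sample moment, and both iid and augmented GARCH($p$,$q$) models.

We give a short proof based on one construction: the innovations of the past are replaced by independent copies. This makes the two windows independent at negligible cost, and it also yields the asymptotics of the estimators. The only limit theorems quoted are the ergodic theorem and the CLT for stationary martingale differences. Strong mixing and the additional moment assumption are not needed. We also correct the normalisation and a sign in the printed statement, and prove that the correlation is negative for symmetric models such as the standard GARCH.
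\medskip

\noindent\emph{2010 AMS classification}: 60F05; 60G10; 62H20; 62P05; 91B30
\end{abstract}

\tableofcontents

\section{Introduction and Notation}\label{sec:intro}

A historical risk estimate made in a volatile year tends to exceed the risk realized in the following year, and one made in a calm year tends to fall short of it. Br\"autigam, Dacorogna and Kratz \cite{BDK} quantified this effect on stock indices. The corresponding limit theorem is the main result of Br\"autigam and Kratz \cite[Theorems 3 and 4]{BK20}. The same authors treat the subject in the later article \cite{BK23}. Our comparisons and corrections refer to the text of \cite{BK20} only.

The proof in \cite{BK20} has two layers. The first concerns a single window. It combines the Bahadur representations of \cite{Wendler,Chen}, an expansion of the sample moments from \cite{BK19}, near-epoch dependence bounds from \cite{Lee} and a functional CLT; see also \cite{BK21}. The second layer, of about ten pages, joins two windows. Each half-sample is padded with zeros, a CLT for non-stationary mixing sequences \cite{PRW,Ekstrom} is applied, and the cross-covariances are estimated by mixing inequalities. One could shorten this layer by reading off the increments of a functional CLT, but the work would then be done inside that theorem.

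Here we place the boundary between the windows at time $0$ and resample all innovations up to that time. The second window keeps its law and becomes exactly independent of the first, while its sums change by a bounded amount. The second layer thus reduces to one inequality, \eqref{eq:key}. The same coupling gives the first layer, which we prove in full, starting from the GARCH recursion. We need no blocking, mixing inequality, triangular array or tightness in path space, and no result of the papers just cited.

The tools are classical. The coupling is the one that defines geometric moment contraction, used for sample quantiles by Wu \cite{Wu}. That such approximations can replace mixing for augmented GARCH processes was shown by H\"ormann \cite{Hormann} and Lee \cite{Lee}, and our Lemma~\ref{lem:garch} is a variant of their estimates. The martingale decomposition is Gordin's \cite{Gordin}. Ghosh \cite{Ghosh} observed that a Bahadur representation in probability needs only a variance bound. The convex function used for Expected Shortfall is that of \cite{RU}, and it is known from \cite{ZH}, for iid samples, that this estimator needs no positive density. Our contribution is to assemble these ideas into a direct proof under weaker assumptions.

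The rest of this section fixes the setting. Section~\ref{sec:results} states the theorems, Section~\ref{sec:appl} applies them to the sign of the correlation, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\subsection*{Notation}

For a stationary process $X=(X_t)_{t\in\Z}$, let $F$ be the distribution function of $X_0$, $\mu$ its mean and $q_X(u)=\inf\{x:F(x)\ge u\}$ its quantile function. We fix an integer $r\ge1$ and put $m=\E|X_0-\mu|^r$. A sample $X_1,\dots,X_N$ has empirical distribution function $F_N$, mean $\bar X_N$, and sample quantile and absolute centred moment
\[
q_N(u)=\inf\{x:F_N(x)\ge u\}=X_{(\lceil Nu\rceil)},\qquad
\hat m_N=\frac1N\sum_{t=1}^N|X_t-\bar X_N|^r .
\]
We write $\|\cdot\|_s$ for the $L_s$-norm, $[x]$ for the nearest integer and $x^+=\max(x,0)$. The constant $C$ may change from line to line and never depends on $t$ or $N$.

\subsection*{Family of Processes Considered}

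All our processes have the form
\begin{equation}\label{eq:causal}
X_t=H(\epsilon_t,\epsilon_{t-1},\dots),\qquad (\epsilon_t)_{t\in\Z}\text{ iid},
\end{equation}
and are therefore stationary and ergodic. Let $\F_t=\sigma(\epsilon_u,u\le t)$. The iid model is $X_t=\epsilon_t$. In the augmented GARCH($p$,$q$) model of \cite{Duan}, $\epsilon_0$ has mean $0$ and variance $1$, and $X$ is the stationary solution, with $\sigma_t$ a function of $(\epsilon_{t-1},\epsilon_{t-2},\dots)$, of
\begin{equation}\label{eq:garch}
X_t=\sigma_t\epsilon_t,\qquad
V_t:=\Lambda(\sigma_t^2)=\sum_{j=1}^{\ell}\big(g_j(\epsilon_{t-j})+c_j(\epsilon_{t-j})V_{t-j}\big).
\end{equation}
Here $\ell$ is the larger of the two orders and missing coefficients are zero, which frees the letter $p$ for the risk level. As in \cite{BK20}, we assume $g_j,c_j\ge0$ and one of the following:
\begin{align*}
&(Pol) && \Lambda(x)=x^\delta,\ \delta>0,\quad \textstyle\sum_j\|g_j(\epsilon_0)\|_s<\infty,\quad \sum_j\|c_j(\epsilon_0)\|_s<1,\quad s=\max(1,r/\delta);\\
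&(Exp) && \Lambda(x)=\log x,\quad \textstyle\E\exp\big(4r\sum_j g_j(\epsilon_0)^2\big)<\infty,\quad \sum_j c_j(\epsilon_0)<1\text{ a.s.}
\end{align*}
In both models, $(M_r)$ stands for $\E|\epsilon_0|^{2r}<\infty$.

\subsection*{Risk Measures}

Fix $p\in(0,1)$. The risk measure $\zeta$ and its estimator $\zeta_N$ are one of the four pairs of \cite{BK20}:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{lllc}
 &\zeta&\zeta_N&\text{levels}\\ \hline
i=1\ \text{(VaR)}& q_X(p)& q_N(p)&p\\
i=2\ \text{(ES)}& \frac1{1-p}\int_p^1q_X(u)\,du& \frac1{N-[Np]+1}\sum_{t=1}^NX_t\1_{(X_t\ge q_N(p))}&p\\
i=3\ \text{(discretised ES)}& \frac1k\sum_{l=1}^kq_X(p_l)& \frac1k\sum_{l=1}^kq_N(p_l)&p_1,\dots,p_k\\
i=4\ \text{(expectile)}& q_X(\kappa^{-1}(p))& q_N(\kappa^{-1}(p))&\kappa^{-1}(p)
\end{array}
\]
The levels $p=p_1<\dots<p_k<1$ are fixed. The level $\kappa^{-1}(p)\in(0,1)$, at which the quantile equals the $p$-expectile, is treated as given, as in \cite{BK20}. Our regularity assumption is:
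\begin{itemize}
\item[$(R)$] $F$ is differentiable at $q_X(u)$ for each level $u$ in use, and continuous at $\mu$ if $r=1$.\\
For $i\ne2$, these derivatives are positive.\\
For $i=2$, $F(x)>p$ for all $x>q_X(p)$, and there are no ties near $q_X(p)$: for some neighbourhood $U$ of this point, $\PP(X_0=X_t\in U)=0$ for all $t\ge1$.
\end{itemize}

\subsection*{Setup of Statistical Framework}

A sample of size $n=2N$ is split into two adjacent windows. By stationarity we may take them to be $(X_{1-N},\dots,X_0)$ and $(X_1,\dots,X_N)$. Quantities computed on them carry the superscripts $-$ and $+$, respectively. The object of study is
\[
Y_n=\sqrt n\begin{pmatrix}\log|\zeta_N^+/\zeta_N^-|\\ \hat m_N^--m\end{pmatrix},
\]
and pro-cyclicality means that its limit law has negative correlation. Because of the logarithm, we assume throughout that $\zeta\ne0$.

To describe the limit, define $h=(h_1,h_2)^T$ as follows. For $i\ne2$, $h_1(x)$ is the average of $\1_{(x>q_X(u))}/F'(q_X(u))$ over the levels $u$ in use. For $i=2$, $h_1(x)=(x-q_X(p))^+/(1-p)$. Further,
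\[
h_2(x)=|x-\mu|^r+bx,\qquad b=-r\,\E\big[|X_0-\mu|^{r-1}\sgn(X_0-\mu)\big].
\]
Finally, let
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{t\in\Z}\Cov\big(h(X_0),h(X_t)\big).
\end{equation}
We will see that this is the asymptotic covariance matrix of $(\zeta_N,\hat m_N)$, which is how $\Gamma$ is defined in \cite{BK20}.

\section{Results on Pro-cyclicality}\label{sec:results}

\subsection{Considering IID models}

For iid data, the two windows produce independent estimation errors with the same law. The log-ratio is, to first order, proportional to the difference of these errors, and the realized volatility is correlated with only one of them. This accounts for the factor $-1/\sqrt2$ below.

\begin{theorem}\label{thm:iid}
Let $X$ be iid, $i\in\{1,\dots,4\}$ and $r\ge1$. Assume $(M_r)$ and $(R)$. Then $\sqrt N(\zeta_N-\zeta,\hat m_N-m)^T\overset d\to\mathcal N(0,\Gamma)$, and
\begin{equation}\label{eq:limit}
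Y_n\overset d\longrightarrow\mathcal N(0,\tilde\Gamma),\qquad
\tilde\Gamma=\begin{pmatrix}4\Gamma_{11}/\zeta^2&-2\Gamma_{12}/\zeta\\-2\Gamma_{12}/\zeta&2\Gamma_{22}\end{pmatrix}.
\end{equation}
If $\Gamma_{11}\Gamma_{22}>0$, the limit law has correlation
\begin{equation}\label{eq:cor}
-\frac1{\sqrt2}\,\sgn(\zeta)\,\frac{\Gamma_{12}}{\sqrt{\Gamma_{11}\Gamma_{22}}}.
\end{equation}
\end{theorem}

\subsection{Considering augmented GARCH($p$,$q$) models}

In a GARCH model, the second window depends on the first only through the state of the recursion at time $0$. This state is forgotten at a geometric rate, and the conclusion is unchanged.

\begin{theorem}\label{thm:garch}
Let $X$ be an augmented GARCH($p$,$q$) process with $g_j,c_j\ge0$, satisfying $(Pol)$ or $(Exp)$. Assume $(M_r)$ and $(R)$. Then the series \eqref{eq:Gamma} converges absolutely, and all conclusions of Theorem~\ref{thm:iid} hold.
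\end{theorem}

\begin{remark}[The assumptions]\label{rem:hyp}
Theorem 4 of \cite{BK20} also requires geometric strong mixing, a moment of $\epsilon_0$ of order above $2r$, and two or three derivatives of $F$. None of these is needed here. Our condition on ties follows from the assumptions made there for $i=2$. In the iid case $F$ is assumed continuous. In the GARCH case the distribution function of $(X_0,X_t)$ is assumed to have bounded second derivatives near $(q_X(p),q_X(p))$, so squares of side $\eta$ there have probability $O(\eta^2)$ and the diagonal is a null set.

Two of our conditions are tacit in \cite{BK20}. One is $\zeta\neq0$, since the statement divides by $\zeta$. The other is that, for $i=2$, $F$ is not flat at level $p$. Without it, the one-window CLT that defines $\Gamma$ already fails (Remark~\ref{rem:flat}).
\end{remark}

\begin{remark}[The conclusion]\label{rem:corr}
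Formula \eqref{eq:cor} is the one in \cite{BK20}, but two other parts of the printed statement need correcting.

First, the entries $\tilde\Gamma_{11},\tilde\Gamma_{12},\tilde\Gamma_{22}$ are printed as $\Gamma_{11}/\zeta^2$, $-\Gamma_{12}/\zeta$, $\Gamma_{22}/2$. These values contradict \eqref{eq:cor}. Moreover, $\hat m_N^-$ uses $n/2$ observations, so the definition of $\Gamma$ forces $\tilde\Gamma_{22}=2\Gamma_{22}$.

Second, \eqref{eq:cor} is further equated with $-|\Gamma_{12}|/\sqrt{2\Gamma_{11}\Gamma_{22}}$. This is correct exactly when $\zeta\,\Gamma_{12}\ge0$. The next section shows that this inequality can fail, and gives a class of models in which it holds.
\end{remark}

\section{Application}\label{sec:appl}

\subsection{A model with positive correlation}

Let the $X_t+1$ be iid standard exponential variables, and take $i=1$, $p=1/2$, $r=2$. This is also a GARCH process with $\sigma_t\equiv1$, and it meets all assumptions of \cite[Theorems 3 and 4]{BK20}. Here $\zeta=\log2-1<0$, $h_1(x)=2\cdot\1_{(x>\zeta)}$ and $h_2(x)=x^2$. Given $X_0>\zeta$, the variable $X_0$ has mean $\log 2$ and variance $1$. Hence
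\[
\Gamma_{11}=1,\qquad\Gamma_{22}=\E X_0^4-1=8,\qquad\Gamma_{12}=\E[X_0^2\mid X_0>\zeta]-1=(\log2)^2,
\]
and the correlation \eqref{eq:cor} equals $(\log2)^2/4>0$.

\subsection{Pro-cyclicality in symmetric models}

The next result covers centred Gaussian and Student samples, as well as the standard GARCH($p$,$q$) process with symmetric innovations, for which $g_j$ is constant and $c_j(x)=\alpha_jx^2+\beta_j$.

\begin{proposition}\label{prop:sign}
In Theorem~\ref{thm:iid} or~\ref{thm:garch}, suppose that $\epsilon_0$ is symmetric about $0$ and that all levels in use exceed $1/2$. In the GARCH case, suppose also that the $g_j,c_j$ are even and nondecreasing on $[0,\infty)$. Then $\zeta>0$ and $\Gamma_{12}>0$, so the correlation \eqref{eq:cor} is strictly negative.
\end{proposition}

\section{Conclusion}\label{sec:concl}

The pro-cyclicality theorem rests on two facts: the estimators are sample means up to $o_P(N^{-1/2})$, and resampling the past changes these means by $O_P(1/N)$. The GARCH structure enters only through the coupling bound \eqref{eq:G}, so the theorem holds for every process \eqref{eq:causal} that satisfies this bound and $(R)$. The factor $1/\sqrt2$ is common to all these models. The sign of the correlation depends on the model, and is negative for the symmetric ones of Proposition~\ref{prop:sign}.

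\appendix
\section*{APPENDIX}

Appendix~\ref{app:one} treats one window. Appendix~\ref{app:two} passes to two windows and proves Theorems~\ref{thm:iid} and~\ref{thm:garch}. Appendix~\ref{app:sign}, which the theorems do not use, proves Proposition~\ref{prop:sign}.

Throughout, $X'$ is the process obtained from \eqref{eq:causal} by replacing $(\epsilon_t)_{t\le0}$ with an independent copy and keeping $(\epsilon_t)_{t\ge1}$. Thus
\begin{center}
\emph{$X'$ has the same law as $X$ and is independent of $\F_0$.}
\end{center}
The only assumption on dependence is that, for some $\rho\in(0,1)$,
\begin{equation}\label{eq:G}
\|X_0\|_{2r}<\infty\qquad\text{and}\qquad\|X_t-X_t'\|_{2r}\le C\rho^t,\quad t\ge1. \tag{$G$}
\end{equation}

\section{CLT for risk and dispersion measure estimators on one window}\label{app:one}

For a scalar or vector-valued function $\varphi$ with $\varphi(X_0)\in L_2$, put
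\[
S_N(\varphi)=\frac1{\sqrt N}\sum_{t=1}^N\big(\varphi(X_t)-\E\varphi(X_0)\big),\qquad d_t(\varphi)=\|\varphi(X_t)-\varphi(X_t')\|_2 .
\]
Since $X_t'$ is independent of $X_0$,
\begin{equation}\label{eq:cov}
\big|\Cov(\varphi(X_0),\varphi(X_t))\big|=\big|\Cov(\varphi(X_0),\varphi(X_t)-\varphi(X_t'))\big|\le\|\varphi(X_0)\|_2\,d_t(\varphi).
\end{equation}
We use the martingale CLT \cite{Billingsley} in the following form: if $(D_t)$ is a stationary, ergodic, square-integrable martingale difference sequence in $\R^d$, then $N^{-1/2}\sum_{t=1}^ND_t\overset d\to\mathcal N(0,\Var(D_0))$.

\begin{lemma}\label{lem:clt}
Assume \eqref{eq:G}. Let each component of $\varphi$ be a linear combination of Lipschitz functions, of $|x-\mu|^r$, and of indicators $\1_{(x>\xi)}$ with $F$ differentiable at $\xi$. Then $\sum_{t\ge1}d_t(\varphi)<\infty$, and $S_N(\varphi)$ converges in law to a centred normal vector. Its covariance is the absolutely convergent series $\sum_{t\in\Z}\Cov(\varphi(X_0),\varphi(X_t))$.
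\end{lemma}

\begin{proof}
For each of the three types, $d_t$ decays geometrically. For Lipschitz functions this is immediate. For $|x-\mu|^r$, the mean value theorem and H\"older's inequality give $d_t\le2r\|X_0-\mu\|_{2r}^{r-1}\|X_t-X_t'\|_{2r}$. For an indicator, take $\eta=\rho^{t/2}$ in
\[
d_t^2\le\PP(|X_t-\xi|\le\eta)+\PP(|X_t-X_t'|>\eta)\le C\eta+C\rho^t/\eta .
\]
By \eqref{eq:cov}, the series of covariances converges absolutely, and so it is the limit of $\Var S_N(\varphi)$.

We may assume $\E\varphi(X_0)=0$. Then $\E[\varphi(X_t)\mid\F_0]=\E[\varphi(X_t)-\varphi(X_t')\mid\F_0]$ has $L_2$-norm at most $d_t(\varphi)$. Hence $v_t=\sum_{j\ge1}\E[\varphi(X_{t+j})\mid\F_t]$ converges in $L_2$, and $D_t=\varphi(X_t)+v_t-v_{t-1}$ is a stationary ergodic martingale difference sequence. The difference $S_N(\varphi)-N^{-1/2}\sum_{t=1}^ND_t=(v_0-v_N)/\sqrt N$ tends to $0$ in $L_2$. So $\Var(D_0)=\lim\Var S_N(\varphi)$, and the martingale CLT applies.
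\end{proof}

\begin{proposition}\label{prop:one}
Under \eqref{eq:G} and $(R)$,
\[
T_N:=\sqrt N\,(\zeta_N-\zeta,\ \hat m_N-m)^T=S_N(h)+o_P(1)\overset d\longrightarrow\mathcal N(0,\Gamma).
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:clt} applies to $h$, so only the expansion needs proof. We use monotonicity for the quantile and convexity for the other two estimators.

\step{Step 1: The sample quantile ($i=1,3,4$)}
Fix a level $u$ in use, and put $\xi=q_X(u)$ and $f=F'(\xi)>0$. Note that $F(\xi)=u$. We first show that, for each $y\in\R$,
\begin{equation}\label{eq:local}
L_N(y):=\sqrt N\big(F_N(\xi+y/\sqrt N)-F_N(\xi)\big)\overset P\longrightarrow fy .
\end{equation}
Let $\chi$ be Lipschitz with compact support, and $\chi_N(x)=\chi(\sqrt N(x-\xi))$. Differentiability at $\xi$ gives $\sqrt N\,\PP(y<\sqrt N(X_0-\xi)\le z)\to f\cdot(z-y)$ for $y<z$. Therefore $\sqrt N\,\E\chi_N(X_0)\to f\int\chi$ and $\|\chi_N(X_0)\|_2\le CN^{-1/4}$. Also $d_t(\chi_N)\le C\sqrt N\rho^t$ by \eqref{eq:G}. The Cauchy--Schwarz inequality and \eqref{eq:cov} now give
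\[
\Var S_N(\chi_N)\le C\sum_{t\ge0}\min\big(N^{-1/2},N^{1/4}\rho^t\big)=O(N^{-1/2}\log N).
\]
Hence $N^{-1/2}\sum_{t=1}^N\chi_N(X_t)\to f\int\chi$ in probability. Squeezing the indicator of the interval with endpoints $0$ and $y$ between two such functions $\chi$ proves \eqref{eq:local}.

As $L_N$ is nondecreasing and the limit is continuous, \eqref{eq:local} holds uniformly on compact sets. By Lemma~\ref{lem:clt}, $W_N:=\sqrt N(u-F_N(\xi))/f=S_N(\1_{(\cdot>\xi)}/f)$ is $O_P(1)$. So, for every $\eta>0$,
\[
\sqrt N\Big(F_N\big(\xi+(W_N\pm\eta)/\sqrt N\big)-u\Big)=L_N(W_N\pm\eta)-fW_N\overset P\longrightarrow\pm f\eta .
\]
With probability tending to one, $q_N(u)$ therefore lies between the points $\xi+(W_N\pm\eta)/\sqrt N$. That is, $\sqrt N(q_N(u)-\xi)=W_N+o_P(1)$. Averaging over the levels in use gives the expansion of $\zeta_N$.

\step{Step 2: The Expected Shortfall ($i=2$)}
Write $\xi=q_X(p)$ and $\xi_N=q_N(p)$. Since $F(\xi-\eta)<p<F(\xi+\eta)$ for all $\eta>0$, the ergodic theorem gives $\xi_N\to\xi$ a.s. The convex function
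\[
\phi_N(x)=x+\frac1{(1-p)N}\sum_{t=1}^N(X_t-x)^+
\]
has right derivative $(F_N(x)-p)/(1-p)$, so it is minimal at $\xi_N$. As $F_N(\xi)-p=O_P(N^{-1/2})$ by Lemma~\ref{lem:clt},
\[
0\le\phi_N(\xi)-\phi_N(\xi_N)\le\frac{|F_N(\xi)-p|}{1-p}\,|\xi_N-\xi|=o_P(N^{-1/2}).
\]
When $\xi_N\in U$ there is no tie at $\xi_N$, and so
\begin{equation}\label{eq:ES}
\zeta_N=\frac{(N-\lceil Np\rceil+1)\,\xi_N+\sum_{t=1}^N(X_t-\xi_N)^+}{N-[Np]+1}=\phi_N(\xi_N)+O_P(1/N).
\end{equation}
Finally, $\E\phi_N(\xi)=\xi+\frac1{1-p}\int_p^1(q_X(u)-\xi)\,du=\zeta$, whence $\sqrt N(\phi_N(\xi)-\zeta)=S_N(h_1)$.

\step{Step 3: The absolute centred sample moment}
By the ergodic theorem, the convex functions $\psi_N(x)=N^{-1}\sum_{t=1}^N|X_t-x|^r$ converge a.s.\ at each point to $\psi(x)=\E|X_0-x|^r$. Dominated convergence gives $\psi'(\mu)=b$; for $r=1$ this uses the continuity of $F$ at $\mu$. If $0<|\bar X_N-\mu|\le\eta$, the slope of $\psi_N$ between $\mu$ and $\bar X_N$ lies between its slopes over $[\mu-\eta,\mu]$ and $[\mu,\mu+\eta]$. Letting $N\to\infty$ and then $\eta\to0$, we obtain
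\[
\hat m_N=\psi_N(\bar X_N)=\psi_N(\mu)+(b+o_P(1))(\bar X_N-\mu).
\]
Since $\bar X_N-\mu=O_P(N^{-1/2})$ by Lemma~\ref{lem:clt}, this says that $\sqrt N(\hat m_N-m)=S_N(h_2)+o_P(1)$.
\end{proof}

\begin{remark}\label{rem:flat}
Suppose that $X$ is iid with $F$ continuous, and that $F=p$ on $[\xi,\xi+a]$ for some $a>0$. Then \eqref{eq:ES} still holds, and $\phi_N$ is affine on this interval, so
\[
\phi_N(\xi_N)\le\phi_N(\xi)+\frac a{1-p}\min(F_N(\xi)-p,\,0).
\]
Thus $\sqrt N(\zeta_N-\zeta)$ is bounded above by a sequence whose limit law has negative mean, and it cannot have a centred normal limit. This is why $(R)$ excludes a flat piece at level $p$.
\end{remark}

\section{Proofs of Section~\ref{sec:results}}\label{app:two}

Both theorems are special cases of the following statement.

\begin{proposition}\label{prop:two}
The conclusions of Theorem~\ref{thm:iid} hold, and \eqref{eq:Gamma} converges absolutely, for every process \eqref{eq:causal} that satisfies \eqref{eq:G} and $(R)$.
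\end{proposition}

\begin{proof}
The claims about one window are in Appendix~\ref{app:one}. Let $S_N'(h)$ be the sum $S_N(h)$ computed from $X'$. It has the same law as $S_N(h)$, and it is independent of $T_N^-$, which is $\F_0$-measurable. Moreover,
\begin{equation}\label{eq:key}
\|S_N(h)-S_N'(h)\|_2\le\frac1{\sqrt N}\sum_{t\ge1}d_t(h)\longrightarrow0 .
\end{equation}
By Proposition~\ref{prop:one} and stationarity,
\[
(T_N^-,T_N^+)=(T_N^-,S_N'(h))+o_P(1)\overset d\longrightarrow(Z^-,Z^+),
\]
where $Z^-$ and $Z^+$ are independent $\mathcal N(0,\Gamma)$ vectors. Since $n=2N$ and $\log|x|$ has derivative $1/\zeta$ at $\zeta$, the delta method gives
\[
Y_n\overset d\longrightarrow\sqrt2\,\big((Z_1^+-Z_1^-)/\zeta,\ Z_2^-\big)^T .
\]
This vector has the covariance matrix in \eqref{eq:limit}, and \eqref{eq:cor} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

For iid data, $X_t'=X_t$ for all $t\ge1$. So \eqref{eq:G} reduces to $(M_r)$, and Proposition~\ref{prop:two} applies.\qed

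\subsection{Proof of Theorem~\ref{thm:garch}}

By Proposition~\ref{prop:two}, the theorem follows from the next lemma.

\begin{lemma}\label{lem:garch}
If $g_j,c_j\ge0$, $(M_r)$ holds, and $(Pol)$ or $(Exp)$ holds, then the process \eqref{eq:garch} satisfies \eqref{eq:G}.
\end{lemma}

\begin{proof}
In case $(Exp)$ put $s=1$. In both cases we then have $g_j(\epsilon_0)\in L_s$ and $\gamma:=\sum_j\|c_j(\epsilon_0)\|_s<1$.

\step{Step 1: The recursion contracts}
Consider the nonnegative sequences $V_t=v(\epsilon_{t-1},\epsilon_{t-2},\dots)$ in $L_s$, with the distance given by the norm $\|V_0\|_s$. As $\epsilon_{t-j}$ is independent of $V_{t-j}$, the right side of the recursion \eqref{eq:garch} is a contraction of this complete space, with constant $\gamma$. Its fixed point is the stationary solution, so $V_0\ge0$ and $V_0\in L_s$.

For $t>\ell$, the difference $\Delta_t=V_t-V_t'$ satisfies $\Delta_t=\sum_jc_j(\epsilon_{t-j})\Delta_{t-j}$. By the same independence, $\|\Delta_t\|_s\le\gamma\max_{1\le j\le\ell}\|\Delta_{t-j}\|_s$, and hence
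\begin{equation}\label{eq:Delta}
\|\Delta_t\|_s\le C\gamma^{t/\ell},\qquad t>\ell.
\end{equation}
(This bound also holds for deterministic initial values. By linearity, every solution of the homogeneous recursion tends to $0$ in probability, so there is no other stationary solution outside $L_s$.)

\step{Step 2: From $V$ to $X$}
For $t\ge1$ we have $X_t-X_t'=(\sigma_t-\sigma_t')\epsilon_t$, with independent factors, and $|\sigma_t-\sigma_t'|^{2r}\le|\sigma_t^{2r}-\sigma_t'^{\,2r}|$. By $(M_r)$, it suffices to show that $\E\sigma_0^{2r}<\infty$ and that $e_t:=\E|\sigma_t^{2r}-\sigma_t'^{\,2r}|$ decays geometrically; compare \cite[Section 5.1]{Hormann}.

In case $(Pol)$, $\sigma_t^{2r}=V_t^{r/\delta}$ is integrable. If $r\le\delta$, concavity gives $e_t\le\|\Delta_t\|_1^{r/\delta}$. If $r>\delta$, the mean value theorem and H\"older's inequality give $e_t\le2s\|V_0\|_s^{s-1}\|\Delta_t\|_s$. Now use \eqref{eq:Delta}.

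In case $(Exp)$, $\sigma_t^{2r}=e^{rV_t}$. From $|e^x-e^y|\le|x-y|^{1/2}e^{\max(x,y)}$ and the Cauchy--Schwarz inequality, $e_t^2\le2r\|\Delta_t\|_1\,\E e^{2rV_0}$. It remains to show that $\E e^{2rV_0}<\infty$.

\step{Step 3: The exponential moment in case $(Exp)$}
We dominate $V$ by a first-order recursion, of the kind studied in \cite{GG}. Let $M_t$ be the part of $V_{t+1}+\dots+V_{t+\ell}$ contributed by the times up to $t$:
\[
M_t=\sum_{j=1}^\ell\ \sum_{t-j<u\le t}\big(g_j(\epsilon_u)+c_j(\epsilon_u)V_u\big).
\]
This sequence is stationary and adapted, and $V_1\le M_0\le V_1+\dots+V_\ell$. With $\bar g=\sum_jg_j$ and $\bar c=\sum_jc_j$, the recursion reads $M_t-M_{t-1}=\bar g(\epsilon_t)-(1-\bar c(\epsilon_t))V_t$. Summing over $t=1,\dots,\ell$ gives
\[
M_\ell\le AM_0+B,\qquad A=\max_{1\le t\le\ell}\bar c(\epsilon_t)<1,\qquad B=\sum_{t=1}^\ell\bar g(\epsilon_t).
\]
The pair $(A,B)$ is independent of $\F_0$, and $\E e^{2rB}<\infty$ by $(Exp)$. By dominated convergence, $e^{-2rx}\,\E e^{2r(Ax+B)}\to0$ as $x\to\infty$. So there is a $K<\infty$ with $\E e^{2r(Ax+B)}\le\frac12e^{2rx}+K$ for all $x\ge0$. Iterating, $\E[e^{2rM_{k\ell}}\mid\F_0]\le2^{-k}e^{2rM_0}+2K$. By stationarity and Jensen's inequality, for every $a>0$,
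\[
\E\min\big(e^{2rM_0},a\big)\le\E\min\big(2^{-k}e^{2rM_0}+2K,\,a\big).
\]
Letting $k\to\infty$ and then $a\to\infty$ yields $\E e^{2rV_0}=\E e^{2rV_1}\le\E e^{2rM_0}\le2K$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sign}}\label{app:sign}

The processes $X$ and $-X$ have the same law. Hence $\mu=b=0$ and $h_2(x)=|x|^r$. Each quantile $\xi$ in use is positive, because $\PP(X_0<\xi)=F(\xi)>1/2$. It follows that $\zeta>0$.

The even parts of $\1_{(x>\xi)}$ and $(x-\xi)^+$ are $\frac12\1_{(|x|>\xi)}$ and $\frac12(|x|-\xi)^+$. So the even part of $h_1$ is $w(|x|)$ for a nondecreasing function $w$. The variable $w(|X_0|)$ is not a.s.\ constant, since $0<\PP(|X_0|>\xi)<1$. By symmetry,
\[
\Gamma_{12}=\sum_{t\in\Z}\Cov\big(w(|X_0|),|X_t|^r\big).
\]
The term $t=0$ is strictly positive, as $w$ is nondecreasing and $x^r$ is strictly increasing on $[0,\infty)$.

For the other terms we use association, a known property of ARCH-type models (see the discussion in \cite[Section 4.1]{Hormann}). Each $|X_t|$ is a nondecreasing function of the independent variables $|\epsilon_u|$. In the GARCH case this holds because $V$ is the increasing limit of the iterates of \eqref{eq:garch} started from $0$. Two square-integrable nondecreasing functions of independent variables have nonnegative covariance; see \cite{EPW} for finitely many variables, and use martingale convergence for countably many. All terms are therefore nonnegative, and $\Gamma_{12}>0$. As $\Gamma$ is a covariance matrix, this also gives $\Gamma_{11}\Gamma_{22}>0$.\qed

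\end{document}
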